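\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{hyperref}
\def\bfx{{\bf x}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[]{\emph{#1.}}}
               {\hfill$\Box$\end{trivlist}}

\begin{document}
\title{The Intermediate Value Theorem Gives the Approximation Rate
of Kolmogorov Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lai and Shen on functions over $[0,1]^d$ whose
outer function in the Kolmogorov Superposition Theorem (KST) has Lipschitz constant
$C_f$: a ReLU network with two hidden layers and $(6d+2)n$ parameters approximates such
a function within $C_f(2d+1)^2/n$. We first place one set of knots where the sum of the
inner functions takes equally spaced values. The intermediate value theorem then shows
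that the output of the network is exactly Kolmogorov's formula, evaluated at nearby
arguments. No theorem on spline approximation is used. The same computation gives the
bounds of Lai and Shen for H\"older and for arbitrary continuous outer functions, and it
needs only $(2d+4)n+2$ parameters.
\end{abstract}

\section{Introduction}
Neural networks are used in dimensions where classical approximation schemes cannot be
afforded. For instance, a tensor product spline needs on the order of $n^d$ coefficients
to approximate a general Lipschitz function on $[0,1]^d$ within $O(1/n)$. One therefore
looks for classes of functions on which networks escape this curse of dimensionality.
The best known is Barron's class \cite{B93}, defined by a moment condition on the
Fourier transform. The class studied here comes from Kolmogorov's theorem \cite{K57},
which we recall in the form due to Lorentz \cite{L66}. Throughout, $d\ge 2$.

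\begin{theorem}[Kolmogorov Superposition Theorem]
\label{KST}
There are numbers $\lambda_1,\dots,\lambda_d\in(0,1]$ and continuous, strictly
increasing functions $\phi_0,\dots,\phi_{2d}:[0,1]\to[0,1]$ with the following property.
Each $f\in C([0,1]^d)$ can be written, for some $g\in C([0,d])$, as
\begin{equation}
\label{repres}
f(\bfx)=\sum_{q=0}^{2d} g(z_q),\qquad z_q=\sum_{i=1}^d\lambda_i\phi_q(x_i).
\end{equation}
\end{theorem}

\noindent
One calls the $\phi_q$ the inner functions and $g$ an outer function of $f$. Replacing
each of them by a shallow network gives a network with two hidden layers, as was done
for sigmoidal activations by Funahashi \cite{F89} and K\r{u}rkov\'a \cite{K91}.
Montanelli and Yang \cite{MY20} and Schmidt-Hieber \cite{SH21} derived error bounds for
deep ReLU networks from other versions of KST. Lai and Shen \cite{LS} assumed that $g$
is Lipschitz and obtained, with two hidden ReLU layers, the rate $O(1/n)$ with a constant
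quadratic in $d$. He \cite{H23} later treated networks of arbitrary width and depth. In
\cite{LS24}, Lai and Shen obtained the rate $O(1/n^2)$ for $g\in C^2$ when the inner
functions are kept exact.

The contribution of this paper is a simpler proof of the main theorem of \cite{LS}, the
$O(1/n)$ bound. The original proof estimates the error of a spline approximation to each
univariate function in (\ref{repres}), and then carries the inner errors through the
outer spline by a stability estimate. We show instead that the value of the network at
$\bfx$ \emph{equals} $\sum_q g(\tau_q)$ for some points $\tau_q$ near the $z_q$. Only the
total displacement $\sum_q|\tau_q-z_q|$ has to be bounded, and it is controlled by the
single increasing function $\phi_0+\dots+\phi_{2d}$. The regularity of $g$ enters in the
last line only.

The ingredients are classical. The form of the network and the use of piecewise linear
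interpolation come from \cite{LS}, and it is well known that such interpolants are sums
of ReLU functions (cf.\ \cite{DD22}). Knots that divide the variation of a function
equally go back to Kahane \cite{Ka61} (see \cite{D98}). Adding up the inner functions is
in the spirit of Kahane's parametrization of the curve $(\phi_0,\dots,\phi_{2d})$ by arc
length \cite{Ka75}. Reading an approximate value as an exact value at perturbed data is
Wilkinson's backward error analysis \cite{W63}.

Section~\ref{sec2} recalls the function class and the networks. Section~\ref{sec3}
proves the theorem, extends it to all continuous functions, and compares the proof with
the original one.

\section{KL Functions and K-networks via KST}
\label{sec2}
Fix $\lambda_i$ and $\phi_q$ as in Theorem~\ref{KST}. We write $\sigma(t)=\max\{t,0\}$
for the ReLU function and $\|\cdot\|_\infty$ for the maximum norm over $[0,1]^d$.

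\subsection{Kolmogorov-Lipschitz (KL) Functions}
Following \cite{LS}, we say that $f$ is a KL function with constant $C_f$ if
(\ref{repres}) holds with an outer function satisfying $|g(t)-g(t')|\le C_f|t-t'|$ on
$[0,d]$. As observed there, KL functions are dense in $C([0,1]^d)$. Indeed, Lipschitz
functions are dense in $C([0,d])$, and changing $g$ by at most $\epsilon$ changes $f$ by
at most $(2d+1)\epsilon$.

\subsection{K-networks}
The class $\mathcal{K}_{n,n}$ of K-networks consists of the functions
\begin{equation}
\label{network}
s(\bfx)=\sum_{q=0}^{2d}S\Bigl(\sum_{i=1}^d\lambda_iL_q(x_i)\Bigr),
\end{equation}
where
$$
S(t)=\sum_{k=1}^{dn}w_k\,\sigma(t-y_k),\qquad
L_q(t)=\sum_{j=1}^{n}c_{qj}\,\sigma(t-y_{qj}),
$$
with weights $w_k,c_{qj}\in\mathbb{R}$ and thresholds $y_k\in[-1,d]$,
$y_{qj}\in[-1,1]$. These are $(6d+2)n$ parameters in all.

\begin{remark}
\label{slips}
This is the definition in \cite{LS} with two slips corrected. With either slip left in
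place, the theorem would be false. First, the displayed definition there omits the
factors $\lambda_i$. This makes every network symmetric in $x_1,\dots,x_d$, whereas by
density some KL functions are not symmetric. Second, it asks all thresholds to be
nonnegative. This forces $s({\bf 0})=0$, whereas $f\equiv1$ is a KL function with
$C_f=0$. The proof in \cite{LS} itself keeps the $\lambda_i$ and uses splines that need
not vanish at $0$. For nonnegative thresholds, see Remark~\ref{nonneg}.
\end{remark}

\section{Approximation via ReLU K-networks}
\label{sec3}
The following statement contains the theorem of Lai and Shen
\cite[Theorem~6]{LS}.\footnote{Theorems 6, 7 and 8 of \cite{LS} are numbered 5, 6 and 7
in its version of November 2023.}

\begin{theorem}
\label{main}
Let $f$ be a KL function with constant $C_f$, and let $n\ge1$. Then there is
$s\in\mathcal{K}_{n,n}$ with
\begin{equation}
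\label{rate}
\|f-s\|_\infty\le\frac{2d(2d+1)C_f}{n}\le\frac{(2d+1)^2C_f}{n}.
\end{equation}
Moreover, $s$ can be chosen so that $S$ has only $n+1$ terms and the thresholds $y_{qj}$
do not depend on $q$.
\end{theorem}

By the last assertion, $(2d+4)n+2$ parameters suffice. The two hidden layers then have
$dn$ and $(2d+1)(n+1)$ neurons, against $(2d+1)dn$ each for a general member of
$\mathcal{K}_{n,n}$. The proof needs one preparation.

\begin{lemma}
\label{values}
Let $t_0<\dots<t_N$, and let $u$ be continuous on $[t_0,t_N]$ with $u(t_0)=0$. Then there
is a sum $P(t)=\sum_{k=1}^Nc_k\,\sigma(t-t_{k-1})$ such that $P(I)\subseteq u(I)$ for
each knot interval $I=[t_{k-1},t_k]$.
\end{lemma}

\begin{proof}
We always have $P(t_0)=0$. The value $P(t_k)$ involves only $c_1,\dots,c_k$, and $c_k$
has the nonzero coefficient $t_k-t_{k-1}$. So we can choose $c_1,\dots,c_N$ in turn to
make $P=u$ at every knot. As $P$ is affine on $I$, its values there lie between
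$u(t_{k-1})$ and $u(t_k)$. By the intermediate value theorem, they belong to $u(I)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Extend $g$ and each $\phi_q$ continuously to the left, affinely on $[-1,0]$ with value
$0$ at $-1$. Then $\Phi=\phi_0+\dots+\phi_{2d}$ is continuous and nondecreasing, with
$\Phi(-1)=0<\Phi(1)\le 2d+1$. Choose knots $-1=t_0<\dots<t_n=1$ with
$\Phi(t_j)=j\,\Phi(1)/n$. Let $L_q$ be the sum given by Lemma~\ref{values} for $\phi_q$
on these knots, and let $S$ be the sum for $g$ on the knots $-1,0,d/n,2d/n,\dots,d$.
Since $S$ has $n+1\le dn$ terms, (\ref{network}) defines a network
$s\in\mathcal{K}_{n,n}$ of the stated form.

Fix $\bfx\in[0,1]^d$, and let $[a_i,b_i]$ be an interval $[t_{j-1},t_j]$ containing
$x_i$. By the lemma, both $L_q(x_i)$ and $\phi_q(x_i)$ lie in
$[\phi_q(a_i),\phi_q(b_i)]\subseteq[0,1]$. In particular $\sum_i\lambda_iL_q(x_i)$ lies in
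$[0,d]$. By the lemma again, the value of $S$ at this point is $g(\tau_q)$ for some
$\tau_q\in[0,d]$ within $d/n$ of it. As $0<\lambda_i\le1$, we obtain
\begin{equation}
\label{exact}
s(\bfx)=\sum_{q=0}^{2d}g(\tau_q),\qquad
|\tau_q-z_q|\le\frac dn+\sum_{i=1}^d\bigl(\phi_q(b_i)-\phi_q(a_i)\bigr).
\end{equation}
When we sum over $q$, the increments of the $\phi_q$ add up to
$\Phi(b_i)-\Phi(a_i)\le(2d+1)/n$ for each $i$. Hence
\begin{equation}
\label{total}
\sum_{q=0}^{2d}|\tau_q-z_q|\le\frac{2d(2d+1)}{n}.
\end{equation}
Since $|f(\bfx)-s(\bfx)|\le\sum_q|g(z_q)-g(\tau_q)|\le C_f\sum_q|\tau_q-z_q|$, this
proves (\ref{rate}).
\end{proof}

\subsection{Functions Outside the KL Class}
Up to (\ref{total}), the proof used only the continuity of $g$. It therefore also gives
Theorems~7 and~8 of \cite{LS}, with the same constants. Let
$\omega(g,h)=\max\{|g(t)-g(t')|:\ t,t'\in[0,d],\ |t-t'|\le h\}$.

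\begin{theorem}
\label{modulus}
Let $f\in C([0,1]^d)$ have outer function $g$, and let $n\ge1$. The network
$s\in\mathcal{K}_{n,n}$ constructed above satisfies
$$
\|f-s\|_\infty\le(2d+1)^2\,\omega(g,1/n).
$$
In particular, if $|g(t)-g(t')|\le H|t-t'|^\alpha$ on $[0,d]$ with $0<\alpha\le1$, then
$\|f-s\|_\infty\le(2d+1)^2H/n^\alpha$.
\end{theorem}

\begin{proof}
Going from $z_q$ to $\tau_q$ in steps of length at most $1/n$ gives
$|g(z_q)-g(\tau_q)|\le(1+n|\tau_q-z_q|)\,\omega(g,1/n)$. By (\ref{total}), the factors
$1+n|\tau_q-z_q|$ add up to at most $(2d+1)+2d(2d+1)=(2d+1)^2$.
\end{proof}

We close with two remarks.

\begin{remark}
\label{nonneg}
Suppose that $\phi_q(0)=0$ for all $q$. Then the value at the origin is the only obstacle
to nonnegative thresholds. Indeed, $f-f({\bf 0})$ has the outer function $g-g(0)$, which
vanishes at $0$. We may thus skip the extension to $[-1,0]$ and start both knot sequences
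at $0$. The same proofs give Theorems~\ref{main} and~\ref{modulus} for $f-f({\bf 0})$
with $y_k\in[0,d]$ and $y_{qj}\in[0,1]$.
\end{remark}

\begin{remark}
The proof in \cite{LS} converts splines into ReLU sums through hat functions (Lemma~1
there) and then combines three estimates:
\begin{enumerate}
\item the free-knot approximation theorem for functions of bounded variation (Lemma~3
there, quoted from the literature), applied to each $\phi_q$ with its own partition;
\item an interpolation error bound for Lipschitz functions (Lemma~4 there);
\item a bound on the Lipschitz constant of the interpolating spline.
\end{enumerate}
The modulus of continuity is treated there by a second argument, and the H\"older case
is left to the reader. Here the inclusion $P(I)\subseteq u(I)$ and one partition for
$\Phi$ replace all of this. No regularity of $S$ is needed, because the only differences
we estimate in the outer layer are differences of $g$ itself. Nor do we need each $L_q$
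to be within $1/n$ of $\phi_q$, which our knots do not guarantee: only the sum over $q$
matters. Theorem~\ref{KST} serves only to supply the representation (\ref{repres}), which
in Theorem~\ref{main} is part of the hypothesis.
\end{remark}

\end{document}
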